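# Partial monitoring with controlled side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partial monitoring with side information, a learner sees a context, acts, and receives a signal that need not reveal its loss. We let the next context depend on the action and the signal. The learner then faces a finite Markov decision process with unknown dynamics, hidden losses and no resets, and it competes with the best long-run policy. We assume that losses and signal probabilities are affine in a parameter from a standard-form polytope in $\mathbb R^d$, and that the optimal bias has span at most $D$. We give one deterministic algorithm that is nearly minimax optimal in every such game, at every horizon $T$. Given any upper bound $R$ on the minimax regret, it achieves regret $O\big(d^4\log^3T\,(R+D\sqrt T+1)\big)$, where the hidden constant is absolute. No observability condition is needed. The algorithm runs in polynomial time, counting the solution of an explicit convex program as a polynomial-time step. The proof also characterizes the minimax regret, to the same accuracy, through planning problems with known dynamics. No polynomial-time algorithm can be near-minimax in this sense without the input $R$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

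## 1 Introduction

Partial monitoring describes repeated decisions in which what the learner sees differs from what it pays. An action and a hidden outcome determine both a loss and a feedback symbol, and only the symbol is shown. Bartók and Szepesvári [2012] added side information, which arrives before each decision and determines the distribution of the outcome. They allow the side information to depend on the past. Their comparator, however, takes the sequence of side information as given and minimizes the loss of each round separately.

In the standard examples, decisions also affect what comes next. In *dynamic pricing*, a sale uses up stock. In *product testing*, a failed test may lead to a repair or a change of supplier. The natural comparator plans ahead, and this changes what is worth observing. A buyer with two reliable suppliers has no reason to test once she knows which is better, yet she cannot find this out without testing.

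In this paper the side information is a state that the learner controls. This is reinforcement learning with arbitrary feedback. The usual approach to partial monitoring sorts games into four classes, with minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ and $T$, and designs an algorithm for each class. Here every rational exponent in $[1/2,1)$ occurs, already with three outcomes (Section 7.2). We therefore compare our algorithm directly with the best learner for the game, whatever its rate may be.

Suppose that expected losses and feedback probabilities are affine in an unknown $\theta$ from a polytope $\{\theta\in\mathbb R^d:\theta\ge0,\ A\theta=b\}$, and that every $\theta$ has optimal bias span at most $D$. Our main result (Theorem 3) is the following.

> If any learner, however randomized or computationally expensive, guarantees regret $R$ over $T$ rounds, then a fixed deterministic algorithm that is given $R$ guarantees regret $O\big(d^4\log^3T\,(R+D\sqrt T+1)\big)$, using only convex and dynamic programming.

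The factor does not depend on the numbers of states, actions or symbols. Nor does it depend on mixing times, smallest probabilities or observability constants. Thus, in every game whose minimax regret is at least of order $\sqrt T$, the algorithm attains the minimax rate up to logarithms once a single number is tuned.

The proof combines two observations. First, if the estimate lies well inside the set of plausible parameters, then the true regret is controlled by the estimated regret plus one number, which measures how far the optimal loss bends around the estimate. Second, if this bend is large, then the minimax learner must be able to collect information cheaply. Dynamic programming finds a way of doing so that is at least as cheap, without knowing that learner.

### 1.1 Related work

The classification of finite games is due to Bartók et al. [2014] and was completed by Lattimore and Szepesvári [2019]. Bartók and Szepesvári [2012] obtained $\widetilde O(\sqrt T)$ regret with side information in locally observable games. We borrow their separation of a decision scheme from an estimator with confidence widths. Kirschner et al. [2023] treat linear and contextual partial monitoring, and Balagopalan et al. [2026] give efficient contextual algorithms with general function approximation. In these contextual results the comparator does not plan.

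The closest results in spirit are general characterizations of regret. Building on the information ratio [Russo and Van Roy, 2018], Lattimore [2022] determines the adversarial minimax regret of stateless finite-action games up to subpolynomial factors. The decision-estimation coefficient of Foster et al. [2021] gives upper and lower bounds for episodic problems with observed rewards, through a minimax program over distributions on policies. For hidden rewards and general model classes, Foster et al. [2023] show that such bounds have gaps. Graves and Lai [1997] characterize asymptotic instance-wise regret in controlled Markov chains, which is a different criterion.

With observed losses, our model is a linear mixture MDP [Ayoub et al., 2020] under the average-loss criterion [Bartlett and Tewari, 2009, Jaksch et al., 2010]. Particular feedback structures have been studied by Dann et al. [2020] and, as monitored MDPs, by Parisi et al. [2024] and Kazemipour et al. [2025]. We know of no earlier efficient algorithm that is near-minimax game by game when the dynamics are unknown and the feedback is arbitrary.

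Several of our tools have precedents. Our planning step is a soft version of making unknown states absorbing [Kearns and Singh, 2002]. Hao and Lattimore [2022] plan in a mean model with an information bonus, for Bayesian regret with observed rewards. The analysis of our confidence sets uses the likelihood arguments of Zhang [2006] and Liu et al. [2022], and the shrinking argument of Blum and Kalai [1999].

## 2 Problem definition

A game $\mathbf G$ has finite sets $\mathcal X$ of side-information values (*states*), $\underline N=\{1,\dots,N\}$ of actions and $\Sigma$ of feedback symbols. Its parameter set is a nonempty bounded polytope
$$\Theta=\{\theta\in\mathbb R^d:\theta\ge0,\ A\theta=b\}.$$
For each pair $z=(x,i)$ and each $\theta\in\Theta$, the game specifies an expected loss $\ell_\theta(z)\in[0,1]$ and a distribution $q_\theta(z)=(q_\theta(y|z))_{y\in\Sigma}$. Both are affine in $\theta$. It also specifies a kernel $\mathbf P(\cdot|z,y)$ on $\mathcal X$.

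The learner knows $\mathbf G$ and the horizon $T\ge2$. The opponent picks a secret $\theta^*\in\Theta$ and a first state $x_1$. In round $t$ the learner sees $x_t$ and chooses $I_t$. Writing $z_t=(x_t,I_t)$, it receives $Y_t\sim q_{\theta^*}(z_t)$ and moves to $x_{t+1}\sim\mathbf P(\cdot|z_t,Y_t)$. The loss is not shown. Although $\mathbf P$ is known, the dynamics are not, since they depend on $\theta^*$ through $Y_t$.

For example, take the linear model of Bartók and Szepesvári [2012]. There $\theta$ is a stochastic matrix, $x$ is a probability vector and the outcome has distribution $\theta x$. With loss vectors $\ell_i$ and signal matrices $S_i$, we have $\ell_\theta(x,i)=\ell_i^\top\theta x$ and $q_\theta(x,i)=S_i\theta x$, and $d$ is the number of entries of $\theta$. If the next state depends on the outcome directly, we append that state to the feedback symbol, since the learner sees it anyway.

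For $v:\mathcal X\to\mathbb R$, let $P_\theta v(z)$ be the expectation of $v$ at the next state after $z$ is played under $\theta$.

**Assumption A1.** A number $D\ge0$ is known such that for every $\theta\in\Theta$ there are $g_\theta\in\mathbb R$ and $v:\mathcal X\to[0,D]$ with
$$g_\theta+v(x)=\min_i\{\ell_\theta(x,i)+P_\theta v(x,i)\}\qquad\text{for all }x.$$

This is the usual bounded-span assumption. It holds if every model is communicating with diameter at most $D$ [Bartlett and Tewari, 2009]. It also holds for episodic problems with episodes of length $D$, when the stage is part of the state. The number $g_\theta\in[0,1]$ is the optimal long-run average loss, and the best expected $T$-round loss under $\theta$ is within $D$ of $Tg_\theta$. The regret and the minimax regret are
$$R_T=\sum_{t=1}^T\big(\ell_{\theta^*}(z_t)-g_{\theta^*}\big),\qquad R_T^*=\inf_{\text{learner}}\ \sup_{\theta^*,\,x_1}\mathbb E[R_T].$$
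The infimum includes randomized learners and places no limit on computation.

## 3 Preliminaries

For each $\theta$ we fix a function $v_\theta:\mathcal X\to[0,D]$ for which all the *gaps*
$$\Delta_\theta(x,i)=\ell_\theta(x,i)-g_\theta+P_\theta v_\theta(x,i)-v_\theta(x)\tag{1}$$
are nonnegative. Maximizing $g$ subject to these constraints is a linear program, and by A1 it returns $g_\theta$ and such a $v_\theta$. Starting at a maximizer of $v_\theta$ and summing (1) shows that $R_T^*\ge0$.

Given $\theta$, a function $w:\mathcal X\times\underline N\to[0,1]$ and a number $\lambda\ge0$, define $U_0=0$ and
$$U_n(x)=\min_i\Big\{\Delta_\theta(x,i)+\lambda+\big(1-w(x,i)\big)P_\theta U_{n-1}(x,i)\Big\}.\tag{2}$$
Let $\bar U(\theta,w,\lambda)=\max_xU_T(x)$. In this planning problem each round costs its gap plus $\lambda$, and playing $z$ ends the problem with probability $w(z)$. By induction, $U_n$ is nonnegative, nondecreasing in $n$ and $\lambda$, and nonincreasing in $w$. Put $s_n=\prod_{t\le n}(1-w(z_t))$. Unrolling (2) shows that, for any learner and any $n\le T$,
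$$U_T(x_1)\le\mathbb E_\theta\Big[\sum_{t=1}^n\big(\Delta_\theta(z_t)+\lambda\big)+s_nU_{T-n}(x_{n+1})\Big].\tag{3}$$

We write $h(p,q)=\frac12\sum_y(\sqrt{p_y}-\sqrt{q_y})^2=1-\sum_y\sqrt{p_yq_y}$ for the squared Hellinger distance. It lies in $[0,1]$ and is convex in each argument. The total variation distance is at most $\sqrt{2h(p,q)}$.

**Definition 1.** *For $\theta^-,\theta^+\in\Theta$ and $\alpha\in[0,1]$, let $\theta^0=(1-\alpha)\theta^-+\alpha\theta^+$ and*
$$\kappa=g_{\theta^0}-(1-\alpha)g_{\theta^-}-\alpha g_{\theta^+},\qquad w(z)=\max_{\pm}h\big(q_{\theta^\pm}(z),q_{\theta^0}(z)\big).$$
*We call $\kappa$ the* bend, *and write $\kappa_+=\max\{\kappa,0\}$. The* resolution cost *of the game is*
$$\Gamma_T=\sup_{\theta^-,\theta^+,\alpha}\bar U(\theta^0,w,\kappa_+).$$

Informally, $\kappa$ is the price per round of not knowing whether $\theta^-$ or $\theta^+$ is true, and $\bar U$ is the least cost of either finding out or waiting until the horizon. Since losses are affine, every $z$ satisfies
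$$(1-\alpha)\big(\ell_{\theta^-}(z)-g_{\theta^-}\big)+\alpha\big(\ell_{\theta^+}(z)-g_{\theta^+}\big)=\ell_{\theta^0}(z)-g_{\theta^0}+\kappa.\tag{4}$$

Both the lower and the upper bound use the following form of a standard Hellinger change of measure. The concave transformation makes the error proportional to $h$ rather than $\sqrt h$.

**Lemma 1.** *Let $\gamma>0$ and $\varphi_\gamma(u)=u-u^2/(4\gamma)$. For distributions $p,q$ on a finite set and a function $U$ with values in $[0,\gamma]$,*
$$\mathbb E_p[\varphi_\gamma(U)]\le\varphi_\gamma(\mathbb E_qU)+10\gamma\,h(p,q).$$

*Proof.* Let $m=\mathbb E_qU$, $\sigma^2=\mathbb E_p(U-m)^2$ and $h=h(p,q)$. From $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$ and the Cauchy–Schwarz inequality,
$$\mathbb E_p[U-m]=\sum(p-q)(U-m)\le2\sigma\sqrt{2h}+2\gamma h\le\frac{\sigma^2}{4\gamma}+10\gamma h.$$
Now use $\mathbb E_p\varphi_\gamma(U)=\varphi_\gamma(m)+\varphi_\gamma'(m)\mathbb E_p[U-m]-\sigma^2/(4\gamma)$ and the fact that $\varphi_\gamma'\in[\frac12,1]$ on $[0,\gamma]$. □

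We apply the lemma to the joint law of the symbol and the next state. Because $\mathbf P$ does not depend on $\theta$, two such laws are at the same distance $h$ as the corresponding symbol distributions.

## 4 The algorithm

The scheme WDP, for "Width-Discounted Planning", works in phases. At the start of a phase it calls a function getEstimate, which returns a parameter $\hat\theta\in\Theta$ and widths $w(z)\in[0,1]$. Section 6 supplies this function.

The scheme then solves the planning problem (2) in the estimated model, with the widths as stopping probabilities. It does not know the relevant bend, so it uses the largest price $\lambda$ that it can afford within a budget $\gamma$. It follows the resulting plan until the widths of the pairs played add up to one. Pseudocode is given in Algorithm 1.

**Algorithm 1** The algorithm WDP

```
Input: G, T, D, γ
t ← 1; receive x_1
while t ≤ T do                                          {New phase}
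    (θ̂, w) ← getEstimate(z_1, Y_1, ..., z_{t-1}, Y_{t-1})
    Compute the gaps of θ̂                               {Linear program}
    λ ← largest element of {0, 1/T, ..., 1} with Ū(θ̂, w, λ) ≤ γ,
        or 0 if there is none                           {Binary search}
    Compute U_0, ..., U_T from (2) for (θ̂, w, λ)
    total ← 0
    while total < 1 and t ≤ T do
        Choose I_t attaining the minimum in (2) for U_{T-t+1}(x_t)
        Observe Y_t and x_{t+1}
        total ← total + w(x_t, I_t);  t ← t + 1
    end while
end while
```

We ask two things of the estimator.

**Definition 2.** *Let $r\ge3$. A pair $(\hat\theta,w)$ is* $r$-valid *if*

*(i) $h(q_{\theta^*}(z),q_{\hat\theta}(z))\le w(z)$ for every $z$, and*

*(ii) $\hat\theta-(\theta^*-\hat\theta)/r\in\Theta$.*

Condition (i) is a confidence bound on the feedback only, so the losses may remain unidentifiable. Condition (ii) says that the segment from the truth to the estimate can be extended a little within $\Theta$. It is what allows us to reason about the losses.

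## 5 Analysis of WDP

We first show that no learner can avoid the resolution cost.

**Theorem 1.** *Under A1, $\ \Gamma_T\le1100\,(R_T^*+3D\sqrt T+1)$.*

*Proof.* Take $R>R_T^*$ and a learner whose expected regret is at most $R$ for every parameter and first state. Let $B=R+3D\sqrt T+1$. For $n\le T$ define $W_\theta=\sum_{t\le n}(\ell_\theta(z_t)-g_\theta)$. By (1),
$$W_\theta=\sum_{t\le n}\Delta_\theta(z_t)+v_\theta(x_1)-v_\theta(x_{n+1})+\sum_{t\le n}\big(v_\theta(x_{t+1})-P_\theta v_\theta(z_t)\big).$$
Under $\theta$, the last sum is a martingale with variance at most $nD^2/4$. Taking $n=T$ gives $\mathbb E_\theta\sum_{t\le T}\Delta_\theta(z_t)\le R+D$. Since the gaps are nonnegative, for every $n\le T$,
$$\mathbb E_\theta\sum_{t\le n}\Delta_\theta(z_t)\le B,\qquad\mathbb E_\theta|W_\theta|\le R+2D+D\sqrt T/2\le B.\tag{5}$$

Fix $\theta^\pm,\alpha,\theta^0,\kappa,w$ as in Definition 1. Write $\bar U=\bar U(\theta^0,w,\kappa_+)$, and write $\mathbb P_0,\mathbb E_0$ for probabilities and expectations under $\theta^0$. If $\kappa T\le20B$, then (3) with $n=T$ and (5) give $\bar U\le21B$.

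Otherwise, let $n\le T$ be the least integer with $n\kappa>20B$. As $\kappa\le1\le B$, we have $n\kappa\le21B$. Fix any $x_1$. We claim that
$$p:=1-\mathbb E_0[s_n]\ge1/50.\tag{6}$$

Let $F_\theta=\{|W_\theta|>10B\}$. By (5), $\mathbb P_\theta(F_\theta)\le1/10$. By (4), every trajectory satisfies
$$(1-\alpha)W_{\theta^-}+\alpha W_{\theta^+}-W_{\theta^0}=n\kappa>20B.$$
So at least one of $F_{\theta^-},F_{\theta^+},F_{\theta^0}$ always occurs. Hence some $\theta'\in\{\theta^-,\theta^+\}$ has $\mathbb P_0(F_{\theta'})\ge9/20$.

Let $\mathcal F_t$ be generated by the learner's random seed and the history up to and including $x_{t+1}$. Let $Q_t$ be the probability of $F_{\theta'}$ when play is continued from this history under $\theta'$. Thus $Q_{t-1}$ is the average of $Q_t$ over one step under $\theta'$. Lemma 1 with $\gamma=1$ gives
$$\mathbb E_0[\varphi_1(Q_t)\mid\mathcal F_{t-1}]\le\varphi_1(Q_{t-1})+10w(z_t).$$
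The variable $s_t$ is $\mathcal F_{t-1}$-measurable, $s_t\le s_{t-1}$, and $s_{t-1}w(z_t)=s_{t-1}-s_t$. Therefore
$$\mathbb E_0[s_t\varphi_1(Q_t)]\le\mathbb E_0[s_{t-1}\varphi_1(Q_{t-1})]+10\,\mathbb E_0[s_{t-1}-s_t].$$
Sum over $t\le n$. Since $Q_n$ is the indicator of $F_{\theta'}$, $\varphi_1(1)=3/4$ and $\mathbb E_0\varphi_1(Q_0)\le\mathbb P_{\theta'}(F_{\theta'})$, we obtain
$$\tfrac34\big(\tfrac9{20}-p\big)\le\tfrac1{10}+10p.$$
This implies (6).

Now (3), (5) and (6) give $U_T(x_1)\le22B+\frac{49}{50}\bar U$ for every $x_1$, so $\bar U\le1100B$. Letting $R$ decrease to $R_T^*$ finishes the proof. □

Next we show that the regret of each phase of WDP is at most proportional to its budget.

**Theorem 2.** *Let A1 hold and let $\gamma\ge\Gamma_T+D\sqrt T+1$. Suppose that, with probability at least $1-\delta$, there are at most $K$ phases and all the estimates are $r$-valid. Then* WDP *satisfies*
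$$\mathbb E[R_T]\le54(r+1)K\gamma+\delta T.$$

*Proof.* Condition on the history at the start of a phase whose estimate $(\hat\theta,w)$ is $r$-valid. Sums over $t$ below run over this phase. It ends at a bounded stopping time, and $\sum_tw(z_t)\le2$.

*Step 1: the price $\lambda$ covers the bend.* Let $\theta^+=\theta^*$, $\theta^-=\hat\theta-(\theta^*-\hat\theta)/r$ and $\alpha=1/(r+1)$. Then $\theta^0=\hat\theta$ in Definition 1. Let $\kappa$ be the corresponding bend.

Fix $z$ and $y$, and let $a^+,a^0,a^-$ be the probabilities of $y$ at $z$ under the three parameters. From $a^-\ge0$ we get $a^+\le(r+1)a^0$. If $a^0=0$, all three vanish. Otherwise, since $r\ge3$,
$$\big|\sqrt{a^-}-\sqrt{a^0}\big|\le\frac{|a^+-a^0|}{r\sqrt{a^0}}\le\frac{\sqrt{r+1}+1}{r}\big|\sqrt{a^+}-\sqrt{a^0}\big|\le\big|\sqrt{a^+}-\sqrt{a^0}\big|.$$
So the widths dominate both distances in Definition 1, and by monotonicity
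$$\bar U(\hat\theta,w,\kappa_+)\le\Gamma_T.\tag{7}$$
As $\Gamma_T\le\gamma$, the algorithm selects $\lambda\ge\kappa-1/T$, and its functions $U_n$ take values in $[0,\gamma]$.

*Step 2: the plan stays cheap under the true dynamics.* Write $\varphi=\varphi_\gamma$, $w_t=w(z_t)$, $c_t=\Delta_{\hat\theta}(z_t)+\lambda\ge0$ and $m_t=P_{\hat\theta}U_{T-t}(z_t)$. The choice of $I_t$ means that $U_{T-t+1}(x_t)=c_t+(1-w_t)m_t$. Since $\varphi'\in[\frac12,1]$,
$$\varphi(m_t)\le\varphi\big((1-w_t)m_t\big)+\gamma w_t\le\varphi\big(U_{T-t+1}(x_t)\big)-c_t/2+\gamma w_t.$$
By Lemma 1, $P_{\theta^*}[\varphi(U_{T-t})](z_t)\le\varphi(m_t)+10\gamma w_t$. Hence
$$c_t/2\le\varphi\big(U_{T-t+1}(x_t)\big)-P_{\theta^*}[\varphi(U_{T-t})](z_t)+11\gamma w_t.$$
The first two terms on the right telescope in expectation, and $0\le\varphi\le\gamma$. Thus
$$\mathbb E\sum_tc_t\le2(\gamma+22\gamma)=46\gamma.\tag{8}$$

*Step 3: from estimated to true regret.* Apply (1) to $\hat\theta$ and $\theta^-$ in (4), and use $\Delta_{\theta^-}\ge0$. This gives
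$$\alpha\big(\ell_{\theta^*}(z_t)-g_{\theta^*}\big)\le\Delta_{\hat\theta}(z_t)+\kappa+\big[v_{\hat\theta}(x_t)-P_{\hat\theta}v_{\hat\theta}(z_t)\big]-(1-\alpha)\big[v_{\theta^-}(x_t)-P_{\theta^-}v_{\theta^-}(z_t)\big].$$
The total variation distances from $q_{\theta^*}(z_t)$ to $q_{\hat\theta}(z_t)$ and $q_{\theta^-}(z_t)$ are at most $\sqrt{2w_t}$ and $2\sqrt{2w_t}$. With $\psi=v_{\hat\theta}-(1-\alpha)v_{\theta^-}$, the right-hand side is therefore at most
$$c_t+1/T+\psi(x_t)-P_{\theta^*}\psi(z_t)+3D\sqrt{2w_t}.$$
The terms with $\psi$ telescope in expectation to at most $2D$. By Cauchy–Schwarz, $\sum_t\sqrt{2w_t}\le2\sqrt T$. Together with (8), this bounds the expected regret of the phase by
$$(r+1)\big(46\gamma+1+2D+6D\sqrt T\big)\le54(r+1)\gamma.$$

Whether a phase has a valid estimate is determined when it starts. So the valid phases among the first $K$ contribute at most $54(r+1)K\gamma$ in expectation. Other phases occur with probability at most $\delta$ and contribute at most $T$ in total. □

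## 6 The estimator

We now construct valid estimates for which the number of phases is polynomial in $d$ and $\log T$. Let
$$\mathcal L_t(\theta)=\prod_{u<t}q_\theta(Y_u|z_u),\qquad\beta=2+(2d+1)\log T.$$
At a phase starting in round $t$, getEstimate forms the compact convex set
$$\mathcal C_t=\Big\{\theta\in\Theta:\log\mathcal L_t(\theta)\ge\max_{\theta'\in\Theta}\log\mathcal L_t(\theta')-2\beta\Big\}.$$
For each $j\le d$ it finds a point $\theta^{(j)}\in\mathcal C_t$ with the largest $j$th coordinate. It returns
$$\hat\theta=\frac1d\sum_{j=1}^d\theta^{(j)},\qquad w(z)=\min\Big\{1,\ \frac12\sum_y\Big(\max_{\theta\in\mathcal C_t}\sqrt{q_\theta(y|z)}-\min_{\theta\in\mathcal C_t}\sqrt{q_\theta(y|z)}\Big)^2\Big\}.$$
The maximum-likelihood estimate would not do in place of $\hat\theta$, because it can violate condition (ii).

For the analysis, define the convex functions and the nested convex sets
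$$\Psi_t(\theta)=\sum_{u<t}h\big(q_\theta(z_u),q_{\theta^*}(z_u)\big),\qquad\mathcal B_t=\{\theta\in\Theta:\Psi_t(\theta)\le2\beta\}.$$
Integrals are with respect to the uniform distribution on $\Theta$, whose dimension is at most $d$. The next two lemmas hold however the pairs $z_t$ are chosen from the past.

**Lemma 2.** *With probability at least $1-1/T$, we have $\theta^*\in\mathcal C_t\subseteq\mathcal B_t$ for all $t\le T$. On this event every estimate is $(d+2)$-valid.*

*Proof.* For each $\theta$, the process $M_t(\theta)=\sqrt{\mathcal L_t(\theta)/\mathcal L_t(\theta^*)}\,e^{\Psi_t(\theta)}$ is a nonnegative supermartingale starting at one, because $(1-h)e^h\le1$. The same holds for $\int M_t$. By Ville's maximal inequality, with probability at least $1-1/T$ we have $\int M_t\le T$ for all $t$.

Fix $\theta$, let $\eta=T^{-2}$ and consider $\theta'=(1-\eta)\theta+\eta\zeta$ with $\zeta\in\Theta$. Coordinatewise,
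$$\sqrt{1-\eta}\sqrt{q_\theta}\le\sqrt{q_{\theta'}}\le\sqrt{q_\theta}+\sqrt{\eta\,q_\zeta}.$$
The first inequality gives $\sqrt{\mathcal L_t(\theta')}\ge e^{-1}\sqrt{\mathcal L_t(\theta)}$. The second gives $\Psi_t(\theta')\ge\Psi_t(\theta)-T\sqrt\eta=\Psi_t(\theta)-1$. These points $\theta'$ have measure at least $T^{-2d}$. So, on the event above,
$$M_t(\theta)\le e^2T^{2d+1}=e^\beta\qquad\text{for all }\theta\text{ and }t\le T.$$
In particular $\mathcal L_t(\theta)\le e^{2\beta}\mathcal L_t(\theta^*)$ for all $\theta$, so $\theta^*\in\mathcal C_t$. For $\theta\in\mathcal C_t$ we have $\mathcal L_t(\theta)\ge e^{-2\beta}\mathcal L_t(\theta^*)$, so $\Psi_t(\theta)\le2\beta$.

Condition (i) holds because $\theta^*$ and $\hat\theta$ both lie in $\mathcal C_t$. Moreover, $\hat\theta\ge\theta^*/d$ coordinatewise. The point in condition (ii) is therefore nonnegative, and it satisfies $A\theta=b$. □

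**Lemma 3.** *On the event of Lemma 2 there are at most $1152\beta^3+1$ phases.*

*Proof.* We use the potential $Z_t=\int_{\mathcal B_t}e^{-\Psi_t}$. By convexity, $\Psi_t\le1$ on $\theta^*+(\Theta-\theta^*)/T$ for $t\le T+1$. Hence $T^{-d}/e\le Z_t\le1$.

Consider a phase occupying rounds $t,\dots,t'-1$ whose widths add up to at least one. Let $\rho$ be the distribution with density $e^{-\Psi_t}/Z_t$ on $\mathcal B_t$. We first compare oscillations over $\mathcal B_t$ with averages under $\rho$.

Fix $\theta\in\mathcal B_t$ and let $\varepsilon=1/(6\beta)$. Let $\nu$ be the law of $(1-\varepsilon)\xi+\varepsilon\theta$, where $\xi\sim\rho$. This point lies in $\mathcal B_t$, and by convexity its value of $\Psi_t$ is at most $\Psi_t(\xi)+2\beta\varepsilon$. Since $\beta\ge d$,
$$\frac{d\nu}{d\rho}\le(1-\varepsilon)^{-d}e^{2\beta\varepsilon}\le e^{2/3}<2.$$
Let $q$ be a nonnegative affine function on $\Theta$, with mean $\bar q$ under $\rho$, and let $V=\operatorname{Var}_\rho(\sqrt q)$. Since $\mathbb E_\rho\sqrt q\le\sqrt{\bar q}$, we have
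$$\mathbb E_\rho(\sqrt q-\sqrt{\bar q})^2=2\bar q-2\sqrt{\bar q}\,\mathbb E_\rho\sqrt q\le2V.$$
Using $|d\nu/d\rho-1|\le1$ and then Cauchy–Schwarz,
$$\varepsilon|q(\theta)-\bar q|=|\mathbb E_\nu q-\bar q|\le\mathbb E_\rho|q-\bar q|\le\sqrt{2V}\cdot2\sqrt{\bar q}.$$
If $\bar q=0$, this forces $q(\theta)=0$. Otherwise we divide by $\sqrt{\bar q}$. In both cases $(\sqrt{q(\theta)}-\sqrt{\bar q})^2\le8V/\varepsilon^2$. The squared oscillation of $\sqrt q$ over $\mathcal B_t$ is thus at most $1152\beta^2V$. Note also that $V\le\mathbb E_\rho(\sqrt q-\sqrt{q(\theta^*)})^2$.

Let $\omega(z)$ be half the sum, over $y$, of the squared oscillations of $\theta\mapsto\sqrt{q_\theta(y|z)}$ over $\mathcal B_t$. Since $\mathcal C_t\subseteq\mathcal B_t$, we have shown that
$$w(z)\le\omega(z)\le1152\beta^2\,\mathbb E_{\theta\sim\rho}\,h\big(q_\theta(z),q_{\theta^*}(z)\big).$$
Also, $h(q_\theta(z),q_{\theta^*}(z))\le\omega(z)$ for every $\theta\in\mathcal B_t$.

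Put $\Omega=\sum_{u=t}^{t'-1}\omega(z_u)\ge1$ and $G=\Psi_{t'}-\Psi_t$. Then $0\le G\le\Omega$ on $\mathcal B_t$, and $\mathbb E_\rho G\ge\Omega/(1152\beta^2)$. Therefore
$$\frac{Z_{t'}}{Z_t}\le\mathbb E_\rho e^{-G}\le\mathbb E_\rho e^{-G/\Omega}\le1-\frac{\mathbb E_\rho G}{2\Omega}\le1-\frac1{2304\beta^2}.$$
There are consequently at most $2304\beta^2(1+d\log T)\le1152\beta^3$ such phases. Only the last phase can have total width below one. □

We can now state the main result.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for every game of Section 2 satisfying A1, every $T\ge2$ and every $R\ge R_T^*$. With the estimator above and $\gamma=3301(R+D\sqrt T+1)$,* WDP *satisfies*
$$\mathbb E[R_T]\le C\,d^4\log^3T\,\big(R+D\sqrt T+1\big)$$
*for all $\theta^*$ and $x_1$. Moreover,*
$$\frac1C\le\frac{R_T^*+D\sqrt T+1}{\Gamma_T+D\sqrt T+1}\le C\,d^4\log^3T.$$

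*Proof.* By Theorem 2 and Lemmas 2 and 3, every $\gamma\ge\Gamma_T+D\sqrt T+1$ gives
$$\mathbb E[R_T]\le54(d+3)(1152\beta^3+1)\gamma+1.\tag{9}$$
By Theorem 1, $\Gamma_T+D\sqrt T+1\le3301(R_T^*+D\sqrt T+1)$. So the stated $\gamma$ is admissible, and the lower bound on the ratio holds. The upper bound on the ratio follows from (9) with $\gamma=\Gamma_T+D\sqrt T+1$. □

*Remark 1 (Computation).* A phase needs one maximization of the concave log-likelihood, $d+2|\mathcal X|N|\Sigma|$ linear optimizations over $\mathcal C_t$, one linear program and $O(\log T)$ runs of (2). Counting the solution of an explicit convex program as a polynomial-time step, the running time is polynomial in $T$ and the size of the game. The algorithm never evaluates $\Gamma_T$ and never enumerates policies.

## 7 Examples

### 7.1 Adversarial side information

Consider the protocol of Bartók and Szepesvári [2012], with the affine losses and feedback of Section 2. The set $\mathcal X$ may now be infinite, the opponent chooses $x_t$ from the past, and the regret is
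$$\sum_{t=1}^T\Big(\ell_{\theta^*}(z_t)-\min_i\ell_{\theta^*}(x_t,i)\Big).$$
Let $R_T^{\mathrm{adv}}$ be the minimax expected regret. Here the planning step reduces to an index rule, and the additive $\sqrt T$ term disappears.

**Theorem 4.** *Refresh $(\hat\theta,w)$ in phases as above, and play*
$$I_t\in\operatorname{argmin}_i\big\{\ell_{\hat\theta}(x_t,i)-\gamma\,w(x_t,i)\big\}.$$
*If $\gamma\ge1100(R_T^{\mathrm{adv}}+1)$, the expected regret is $O(\gamma\,d^4\log^3T)$, with an absolute constant.*

*Proof.* Work on the event of Lemma 2, whose complement contributes at most one. Fix $t$ and consider the game whose only state is $x_t$. It satisfies A1 with $D=0$. Its minimax regret is at most $R_T^{\mathrm{adv}}$, since the opponent may repeat $x_t$.

Let $\kappa$ be the bend from Step 1 of Theorem 2 in this game, with $r=d+2$. By Theorem 1 and (7), recursion (2) with $\lambda=\kappa_+$ has $U_T\le\gamma$. Hence $U_n-U_{n-1}\le\gamma/T$ for some $n\le T$. The action $i$ attaining $U_n$ satisfies
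$$\Delta_{\hat\theta}(x_t,i)+\kappa\le\gamma w(x_t,i)+\gamma/T.$$
By its definition, $I_t$ satisfies this inequality too. By (4), the regret of round $t$ is then at most $(d+3)\gamma(w(z_t)+1/T)$. The widths add up to at most two in each phase, so Lemma 3 finishes the proof. □

The rule uses neither the cell decomposition nor observer vectors, and it applies to degenerate games as well.

### 7.2 Other rates

Fix integers $j,k$ with $1\le j\le k/2$. The outcomes are $+,-,0$, with the same unknown distribution $\theta$ in every state, so $d=3$. Play proceeds in episodes of $k$ rounds.

In the first round of an episode the learner bets on a sign. In every round it is told whether the outcome is $0$. If the first $j$ outcomes are nonzero and the $j$th differs from the bet, it loses one unit. If all $k$ outcomes are nonzero, the last is revealed. The state records the stage, the bet and whether a $0$ has occurred. A1 holds with $D=k$.

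**Proposition 1.** *For fixed $j$ and $k$, this game has $R_T^*=\Theta(T^{1-j/k})$.*

*Proof.* Let $n=\lfloor T/k\rfloor$. Incomplete episodes change the regret by $O(k)$. Let $\epsilon=\theta_++\theta_-$ and $\delta=|\theta_+-\theta_-|/\epsilon$, where we may assume $\epsilon,\delta>0$. Betting on the less likely sign costs an extra $\epsilon^j\delta$ per episode.

For the lower bound, take $\epsilon^k=1/(2n)$ and $\delta=1$, with a uniformly random sign. With probability at least $1/2$ no sign is revealed. So the average regret is at least $n\epsilon^j/4-O(k)$.

For the upper bound, bet on the majority of the revealed signs, and let $u=\epsilon^k\delta^2$. By Hoeffding's inequality, the bet after $m$ episodes is wrong with probability at most
$$\big(1-\epsilon^k(1-e^{-\delta^2/2})\big)^m\le e^{-mu/4}.$$
Since $\epsilon^j\delta\le u^{j/k}$, the regret is at most $u^{j/k}\min\{n,1+4/u\}+O(k)=O(n^{1-j/k})$. □

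Thus every rational exponent in $[1/2,1)$ occurs. By Theorem 3, WDP attains each of them up to logarithms, with only $\gamma$ changing.

### 7.3 A game in which the budget is hard to find

WDP must be given a bound on the minimax regret. This cannot be avoided by an efficient algorithm. Write $|\mathbf G|$ for the description length of a game.

**Proposition 2.** *Suppose that a possibly randomized algorithm receives only $\mathbf G$, $D$ and $T$, runs in time polynomial in $|\mathbf G|$ and $T$, and has expected regret at most $\operatorname{poly}(|\mathbf G|,\log T)\,(R_T^*+D\sqrt T+1)$ in every game satisfying A1. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* We decide whether a graph with $n$ vertices and $m$ edges has a cut of size at least $k$, where $1\le k\le m$. Let $T$ be a ninth power that is a sufficiently large polynomial in $n$. The parameter is $\theta\in[0,1]^n$, which has standard form with $d=2n$. The states are a hub and the edges. The hub has three kinds of action.

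- *Wait* costs $1/2$ and stays at the hub.
- *Query $i$* costs $1$ and stays at the hub. With probability $T^{-2/3}$ it shows a Bernoulli$(\theta_i)$ bit.
- *Enter* costs $\frac12+\frac{k-1/2}{2m}$ and moves to a uniformly random edge.

At the edge $\{i,j\}$ the two actions cost $\frac12\pm\frac12(\theta_i-\theta_j)$ and return to the hub. All other feedback is blank, and actions are duplicated so that all states have equally many. The best expected loss of a two-round excursion is $1+e(\theta)$, where
$$e(\theta)=\frac1{2m}\Big(k-\frac12-\sum_{\{i,j\}}|\theta_i-\theta_j|\Big).$$
So $g_\theta=\frac12+\frac12\min\{0,e(\theta)\}$, and A1 holds with $D=1$. The sum over edges is convex in $\theta$, so its maximum is the size of the largest cut.

Simulate the algorithm from the hub under $\theta=0$, and accept if it ever sees a bit.

Suppose there is no cut of size at least $k$. Then waiting is always optimal, so $R_T^*\le1$. Each query has gap $1/2$. The acceptance probability is therefore at most $\operatorname{poly}(n,\log T)\sqrt T\cdot T^{-2/3}<1/3$.

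Suppose there is such a cut, with indicator vector $\theta'$. Querying each vertex $T^{8/9}$ times estimates each coordinate with mean error at most $T^{-1/9}$. Following the optimal policy for this estimate shows that $R_T^*=O(nT^{8/9})$. Under $\theta=0$, entering has gap at least $1/(4m)$. Under $\theta'$, every other hub action has gap at least $1/(8m)$. By Markov's inequality and our choice of $T$, the algorithm enters at least $T/4$ times with probability at most $0.1$ under $0$, and with probability at least $0.9$ under $\theta'$. The two processes can be coupled to agree until a bit is shown. Hence the acceptance probability is at least $0.8$. □

## 8 Conclusions

For affine models with bounded span, one planning rule handles every feedback structure, with unknown dynamics and without resets. Given a bound on the minimax regret, it meets that bound up to a factor $O(d^4\log^3T)$ and an additive $D\sqrt T+1$ inside that factor. The same argument reduces the minimax regret, to this accuracy, to planning problems involving three collinear parameters.

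Several questions remain. We have not optimized the constants or the power of $d$, and algorithms designed for a specific feedback structure have a better dependence on the dimension. Because of the additive term, Theorem 3 does not establish optimality in controlled games whose minimax regret is far below $\sqrt T$. Finally, convexity of the model class enters through identity (4) and through the estimator. It would be interesting to know what can replace it for nonlinear models.
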